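# Explaining Recurrent GNN-Based Models Takes Quasi-Polynomially Many Datalog Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotonic graph neural network (MGNN) with a fixed number of layers is equivalent to one round of application of a set of Datalog rules. Datalog is recursive, so it is natural to ask whether an MGNN that repeats its layer indefinitely corresponds to a recursive program. We show that it need not, and we determine by how much the correspondence fails. We consider recurrent MGNNs with ReLU activation and rational weights whose update is non-expansive. For every such network and knowledge graph of total size $n$, a ground Datalog program of size $n^{O(\log n)}$ reproduces the network exactly on all subgraphs, although the network may need exponentially many rounds. Conversely, one fixed network with three channels and weights in $\{0,\frac12,1\}$ requires programs of size $n^{\Omega(\log n)}$. This network is therefore equivalent to no Datalog program, even with order, arithmetic, or arbitrary built-in relations. Our proofs also show that the threshold problem for Markov decision processes has monotone circuit complexity $n^{\Theta(\log n)}$.

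## 1 Introduction

Many applications of knowledge graphs (KGs), such as completion and recommendation, learn a transformation from one graph to another. Graph neural networks (GNNs) realise such transformations numerically, which makes their predictions hard to justify. Tena Cucala et al. (2022) addressed this by introducing *monotonic* GNNs (MGNNs), which combine nonnegative weights with max aggregation. They proved that each MGNN derives the same facts as one round of application of a finite set of Datalog rules.

A network of fixed depth sees only a bounded neighbourhood. It cannot tell, for example, whether a supplier is connected to a customer by a chain of any length. Datalog solves this problem by recursion, and GNNs solve it by iterating a layer towards a fixed point (Scarselli et al., 2009; Gu et al., 2020). One would like the two mechanisms to match, so that a trained recurrent MGNN could be replaced by a program. Each single prediction is still explained by some rule, because it is made after finitely many rounds. The question is whether this infinite collection of rules has a compact recursive description.

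Consider a KG in which each situation has a favourable and an unfavourable case, both equally likely, and each case offers several possible continuations. A recurrent MGNN with three channels can compute the best probability of eventually reaching a goal, and flag the situations where this probability exceeds $\frac12$. Its features take infinitely many values, and it may need exponentially many rounds to cross the threshold.

The main contribution of this paper is a tight bound on the number of rules needed to replace such a computation.

- **Upper bound.** Every non-expansive recurrent MGNN is reproduced, on all subgraphs of a given KG, by a ground program of size $n^{O(\log n)}$. This needs no classification margin and no bound on the number of rounds.
- **Lower bound.** The three-channel network above requires size $n^{\Omega(\log n)}$. Hence no Datalog program is equivalent to it, whatever auxiliary predicates and built-in relations are allowed.

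Both bounds are proved for monotone Boolean circuits. They also determine, up to the constant in the exponent, the monotone complexity of Markov decision processes.

All proofs are in the appendix.

## 2 A Recurrent MGNN-Based Transformation of Knowledge Graphs

A *dataset* $D$ is a finite set of unary and binary facts. We use the encoding $G_D$ of Tena Cucala et al. (2022). It has a vertex $v_a$ for each constant $a$, and vertices $v_{a,b}$ and $v_{b,a}$ whenever $a$ and $b$ share a binary fact. Undirected edges of colours $c_1,c_2,c_3$ join $v_{a,b}$ to $v_a$, $v_b$, and $v_{b,a}$, respectively, and an edge of colour $c_4$ joins $v_a$ to $v_b$. Each vertex $v$ carries a Boolean vector $\mathbf v$ recording which predicates hold of its constant or pair. We write $N_c(v)$ for the $c$-neighbours of $v$. Maxima are taken componentwise, and the maximum of the empty set is zero.

**Definition 1.** A *recurrent MGNN* $\mathcal M$ consists of nonnegative rational matrices $\mathbf A$, $\mathbf B_c$, and $\mathbf C$, a rational bias vector $\mathbf b$, a rational threshold $\theta$, and a channel for each output predicate. On $G_D$, it computes $\mathbf v^0=\mathbf 0$ and

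$$\mathbf v^{t+1}=\mathrm{ReLU}\Big(\mathbf C\mathbf v+\mathbf A\mathbf v^t+\sum_c\mathbf B_c\max\{\mathbf w^t\mid w\in N_c(v)\}+\mathbf b\Big).\tag{1}$$

An output fact belongs to $T_{\mathcal M}(D)$ if its constant or pair has a vertex in $G_D$ at which the channel of its predicate exceeds $\theta$ in some round. The network is *non-expansive* if each row of $\mathbf A+\sum_c\mathbf B_c$ sums to at most $1$. We write $\|\mathcal M\|$ for the length of its binary description.

We keep output predicates distinct from input predicates. Non-expansiveness relaxes the contraction condition traditionally imposed on recurrent GNNs, and it places no bound on $\mathbf C$ or $\mathbf b$.

Any finite number of rounds of (1) can be unrolled into an ordinary MGNN. By Theorems 8 and 10 of Tena Cucala et al. (2022), $T_{\mathcal M}$ is thus monotonic under homomorphisms, and it is equivalent to a possibly infinite set of tree-like rules.

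We next define the network from the introduction.

**Definition 2.** The network $\mathcal M_*$ has input predicates *Goal*, *Left*, and *Right*, and channels $x,l,r$ updated by

$$\begin{aligned}
x_v^{t+1}&=\mathrm{ReLU}\big(\mathit{Goal}_v+\tfrac12\max_{w\in N_{c_1}(v)}l_w^t+\tfrac12\max_{w\in N_{c_1}(v)}r_w^t\big),\\
l_v^{t+1}&=\mathrm{ReLU}\big(\mathit{Left}_v+\max_{w\in N_{c_2}(v)}x_w^t-1\big),\\
r_v^{t+1}&=\mathrm{ReLU}\big(\mathit{Right}_v+\max_{w\in N_{c_2}(v)}x_w^t-1\big).
\end{aligned}$$

Its unary output predicate *Win* uses channel $x$ and threshold $\frac12$.

This network is non-expansive. Suppose that no constant satisfying *Goal* is the first argument of a binary fact. Channel $x$ of $v_a$ reads only channels $l,r$ of the vertices $v_{a,b}$, and these read only channel $x$ of $v_b$. By induction all these values are at most $1$, and the limits $x_a$ form the least nonnegative solution of

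$$x_a=[\mathit{Goal}(a)\in D]+\tfrac12\max_{\mathit{Left}(a,b)\in D}x_b+\tfrac12\max_{\mathit{Right}(a,b)\in D}x_b.\tag{2}$$

Convergence can be slow. On a chain of length $n$ where *Left* advances towards the goal and *Right* returns to the start, deriving *Win* at the start takes $\Omega(2^n)$ rounds.

## 3 The Size of an Equivalent Set of Datalog Rules

We now compare recurrent MGNNs with Datalog programs (Abiteboul et al., 1995). Programs may use recursion, constants, empty rule bodies, and auxiliary predicates of any arity. A program is *ground* if it has no variables, and its *size* is its number of atom occurrences.

**Definition 3.** A program $\mathcal P$ *reproduces* $\mathcal M$ on $D$ if, for each $D'\subseteq D$, the output facts entailed by $\mathcal P\cup D'$ are exactly those of $T_{\mathcal M}(D')$. The least size of a ground such program is $\mathsf{cost}(\mathcal M,D)$.

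Thus the program must account for how the predictions depend on the input facts. This measure also bounds the work done by programs with variables. If $\mathcal P$ is equivalent to $\mathcal M$, then the rule instances that fire on $D$ include all those that fire on subsets of $D$, so their total size is at least $\mathsf{cost}(\mathcal M,D)$.

A *monotone circuit* has input gates, constants, and binary $\wedge$ and $\vee$ gates. For an output fact $\alpha$, let $F_\alpha$ be the Boolean function of $D'\subseteq D$ that says whether $\alpha\in T_{\mathcal M}(D')$. The following connection is standard (cf. Afrati et al., 1995).

**Proposition 4.** *Each $F_\alpha$ has a monotone circuit of size $O(\mathsf{cost}(\mathcal M,D)^2+1)$. Conversely, if the functions $F_\alpha$ with $\alpha\in T_{\mathcal M}(D)$ have monotone circuits of total size $s$, then $\mathsf{cost}(\mathcal M,D)=O(s)$.*

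To construct circuits, we view the network as a Markov decision process whose actions are switched on by facts.

**Definition 5.** A *guarded decision process* has finitely many states, a root state, and a rational threshold $\theta$. Each state has finitely many actions. An action has a rational reward $r$, rational probabilities $P(w)\ge0$ with $\sum_wP(w)\le1$, and optionally a Boolean variable as its *guard*. Each state has an unguarded action with $r=0$ and $P=0$.

An assignment *enables* the unguarded actions and those with true guards. The *value* is the least solution in $[0,\infty]$ of the equations $x_v=\max\big(r+\sum_wP(w)x_w\big)$, where the maximum ranges over the enabled actions of $v$. The process *accepts* the assignment if the value of the root exceeds $\theta$.

**Theorem 6.** *Acceptance by a guarded decision process with a description of $n$ bits is computed by a monotone circuit of size $n^{O(\log n)}$.*

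The proof uses a game in which Alice holds an accepted assignment, Bob holds a rejected one, and they look for a guard that is true only for Alice. Until they find one, the difference of their value functions satisfies a maximum principle, so they can keep moving to states where a perturbation of this difference is larger. They must record their progress using few bits, although it occurs at many different numerical scales. We show that Alice can arrange these scales in a tree. By repeatedly halving the tree, the players need to remember only $\log n$ reference states.

**Theorem 7.** *For each non-expansive recurrent MGNN $\mathcal M$ and each dataset $D$, we have $\mathsf{cost}(\mathcal M,D)\le n^{O(\log n)}$, where $n=\|\mathcal M\|+|D|$.*

We next show that this bound is optimal, already for the fixed network $\mathcal M_*$.

**Theorem 8.** *For each sufficiently large $n$, there is a dataset $D$ with at most $n$ facts such that $\mathsf{cost}(\mathcal M_*,D)\ge n^{\Omega(\log n)}$. This holds even if correctness is required only on subsets obtained by deleting Goal facts.*

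The dataset describes a random walk on a hypercube of dimension $\Theta(\log n)$, whose coordinates change at very different rates. Rewards are differences of potentials with one digit per coordinate. In accepted inputs they essentially cancel, and in rejected inputs they have a small negative drift. A small circuit can compare only a few corners of the cube at once, and a few corners branch apart in only a few coordinates. The drift can always be hidden in the remaining coordinates.

**Corollary 9.** *No Datalog program derives exactly the facts of $T_{\mathcal M_*}(D)$ on every dataset $D$, even if it can use built-in relations chosen arbitrarily for each set of constants.*

**Corollary 10.** *The worst-case monotone circuit complexity of guarded decision processes with descriptions of at most $n$ bits is $n^{\Theta(\log n)}$.*

## 4 Related Work

*Rule extraction from MGNNs* has been extended to max-sum aggregation (Tena Cucala et al., 2023) and to scoring functions (Morris et al., 2025). Wałęga & Cuenca Grau (2026) characterise monotonic GNNs through preservation theorems. These results concern networks of fixed depth.

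*Recurrent GNNs* have been related to bisimulation and fixed-point logics by Pflueger et al. (2024) and Bonet (2026). The latter observes that nonnegative integer weights and clipped activations yield finitely many features. Ahvonen et al. (2024) obtain a rule language for floating-point networks and an infinitary logic for real-valued ones. We keep exact arithmetic and ask how large a finite, negation-free program must be. The link between recurrent max networks and decision processes also underlies value iteration networks (Tamar et al., 2016).

*Monotone circuits* were used by Afrati et al. (1995), building on Razborov (1985), to show that Datalog misses some monotone polynomial-time queries. Oliveira & Pudlák (2019) separate monotone circuits from general linear programming gates. Neither result places a hard function within the MGNN architecture. On the positive side, Beimel & Weinreb (2006) give polynomial-size monotone circuits for weighted threshold gates, and Mikulincer & Reichman (2022) apply this to feed-forward threshold networks. We know of no earlier superpolynomial lower bound or quasi-polynomial upper bound on the monotone complexity of Markov decision processes.

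*Our upper bound* uses the communication characterisation of circuit size due to Razborov (1995) and Krajíček (1997). The tree of scales resembles the hierarchy of cycles of Freidlin & Wentzell (1984). Halving arguments also underlie quasi-polynomial algorithms for parity games (Calude et al., 2017; Parys, 2019).

*Our lower bound* follows the pruning method of Garg et al. (2018). It uses the density-restoring partition of Göös et al. (2017) and a spread argument in the style of Lovett et al. (2022). Comparisons of large numbers were exploited for formula lower bounds by de Rezende et al. (2020). The ingredients specific to our proof are the hypercube process and a pruning step that lets the adversary shift potentials.

## 5 Conclusion and Future Work

We have shown that the correspondence between MGNNs and Datalog does not survive recurrence, and that for non-expansive ReLU networks the worst-case cost of restoring it is $n^{\Theta(\log n)}$ ground rules. Two questions remain open. First, Theorem 7 bounds the size of a program, and we have not shown that the program can be constructed in quasi-polynomial time. Second, the upper bound uses non-expansiveness in an essential way. For unrestricted nonnegative weights, the cost could be exponential.

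## A Proofs

Notation introduced in a subsection is local to it.

### A.1 Proof of Proposition 4

A ground program of size $s$ reaches its fixed point within $s$ rounds, and each round is computed by $O(s)$ monotone gates. Conversely, introduce an auxiliary fact for each gate. Use one rule for a conjunction or the constant $1$, two rules for a disjunction, and one rule for each input or output. □

### A.2 Proof of Theorem 6

Let $F$ be a monotone function, which we may assume is not constant. Alice holds $z\in F^{-1}(1)$ and Bob holds $z'\in F^{-1}(0)$. An *answer* is a variable that is true in $z$ and false in $z'$. All protocols are deterministic, local computation is free, and the transcript determines the outcome. We first recall the result of Razborov (1995) and Krajíček (1997) in the form that we need.

**Lemma A1.** *Let $\Sigma$ be a nonempty finite partially ordered set of configurations. Suppose there is a start protocol and, for each configuration, a test protocol and a step protocol, all using at most $c$ bits, such that on every $(z,z')$:*

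- *the start protocol outputs an answer or a configuration that passes its test;*
- *if a configuration passes its test, its step outputs an answer or a strictly larger configuration that passes its test.*

*Then $F$ has a monotone circuit of size $O(|\Sigma|8^c)$.*

*Proof.* The inputs that produce a given transcript form a rectangle $X\times Y$. A gate *separates* it if the gate is $1$ on $X$ and $0$ on $Y$. Working from larger configurations to smaller ones, we separate the rectangle of each accepting test transcript.

Continue the transcript by the step protocol and, if this outputs a configuration, by the test of that configuration. Each resulting rectangle is empty, has a fixed answer, or is contained in a rectangle that is already separated. It is therefore separated by a constant, a variable, or an existing gate. Combine these gates up the protocol tree, using $\vee$ where Alice speaks and $\wedge$ where Bob speaks. Treating the start protocol in the same way yields a gate that computes $F$. □

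A *policy* selects one action at each state. The next lemma uses standard reductions (Puterman, 1994; Zwick & Paterson, 1996).

**Lemma A2.** *With a polynomial increase in size, we may assume the following. There is a terminal state $\bot$ of value $0$, different from the root. Each action $(r;w,w')$ at another state contributes $r+(x_w+x_{w'})/2$ to the maximum, where possibly $w=w'$. Under every policy, $\bot$ is reachable from every state.*

*Proof.* Multiply all probabilities by $\gamma<1$. Every finite stage of value iteration from $0$ is continuous and nondecreasing in $\gamma$. The discounted value therefore increases to the original value as $\gamma\to1$.

The discounted value of the root is the maximum of $((I-\gamma P)^{-1}r)_{\mathrm{root}}$ over the enabled policies, where $P$ and $r$ are the matrix and reward vector of the policy. By Cramer's rule, each such expression minus $\theta$ is a quotient of integer polynomials in $1-\gamma$ whose coefficients have $n^{O(1)}$ bits. By Cauchy's root bound, there is $\zeta=2^{-n^{O(1)}}$ such that each quotient has constant sign for $0<1-\gamma\le\zeta$. Thus $\gamma=1-\zeta$ preserves acceptance for all assignments.

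Send the missing probability of each action to $\bot$. To implement probabilities with common denominator $N$, draw $\lceil\log_2N\rceil$ fair bits, retry if the resulting number is at least $N$, and otherwise select the successor whose interval contains it. Only the bit prefixes that do not yet determine the outcome need new states, and there are polynomially many of these. The reward is collected once, before the first draw. □

From now on, $n\ge2$ is the size of this process. Its values are rationals of $n^{O(1)}$ bits. All powers of two used below have exponents of absolute value $n^{O(1)}$, so they can be named with $O(\log n)$ bits.

**Alice's Markov chain.** Let $p$ and $\pi$ be the values under $z$ and $z'$, and let $d=p-\pi$. Alice fixes an enabled action attaining the maximum at each nonterminal state. She gives $\bot$ the artificial unguarded action $(-\theta;\mathrm{root},\mathrm{root})$. The set $V$ of states reachable from the root then carries an irreducible Markov chain. If her action at $v\in V$ is $(r;w,w')$, then

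$$(d_w-d_v)+(d_{w'}-d_v)=\alpha_v+\beta_v,\tag{3}$$

where $\alpha_v=2r+p_w+p_{w'}-2p_v$ and $\beta_v=2\pi_v-2r-\pi_w-\pi_{w'}$. Alice knows $\alpha_v\ge0$, and $\alpha_\bot>0$. Once she names the action, either its guard is an answer, or Bob knows $\beta_v$ and $\beta_v\ge0$.

Let $\mu$ be the stationary distribution, and let $\ell_v$ be the largest power of two not exceeding $1/\mu_v$. Give each transition out of $v$ the length $\ell_v$. Let $\rho(u,v)$ be the minimum, over undirected paths from $u$ to $v$, of the greatest length on the path, with $\rho(v,v)=0$. Then $\rho$ is an ultrametric: $\rho(u,w)\le\max\{\rho(u,v),\rho(v,w)\}$. Alice announces values of $\rho$ and $\ell$ whenever they are needed.

Charge $1/\mu_v$ for each step out of $v$, and let $T(u,a)$ be the expected charge for reaching $a$ from $u$. With $K=4n^2$, we claim that

$$|T(u,a)-T(v,a)|\le K\rho(u,v).\tag{4}$$

An excursion from $v$ back to $v$ leaves each $u$ an expected $\mu_u/\mu_v$ times (Norris, 1997, Section 1.7), so its expected charge is $|V|/\mu_v$. Hence each successor $w$ of $v$ satisfies $T(w,v)\le2(n-1)/\mu_v$, and so $T(w,a)-T(v,a)\le2(n-1)/\mu_v$. For $v\ne a$, we also have

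$$\big(T(w,a)-T(v,a)\big)+\big(T(w',a)-T(v,a)\big)=-2/\mu_v.\tag{5}$$

Thus $|T(w,a)-T(v,a)|\le2n/\mu_v\le4n\ell_v$. This also holds for $v=a$, since $T(a,a)=0$. Summing along a simple path gives (4).

**Measurements.** Fix powers of two $H$ and $\varepsilon$ with $256K\le H<512K$ and $1/(432Kn)<\varepsilon\le1/(216Kn)$, and put $R=H/\varepsilon$. For a power of two $Q$, let $[x]_Q\in(-Q/2,Q/2]$ be the residue of the real number $x$ modulo $Q$, and let $\|x\|_Q=|[x]_Q|$.

A *phase* is a triple $(a,b,\lambda)$, where $a,b\in V$ are distinct and $\lambda$ is a power of two. In this phase, put

$$f_v=d_v-\lambda T(v,a).$$

The difference $f_v-f_u$ is the sum of a number known to Alice and a number known to Bob. To *measure* a pair $u\ne v$ modulo $Q$, each player sends their number modulo $Q$, rounded to a nearest multiple of $Q/R$. This uses $O(\log n)$ bits and yields a multiple $\delta\in(-Q/2,Q/2]$ of $Q/R$ with $\|f_v-f_u-\delta\|_Q\le Q/R$. The measurement raises an *alarm* if

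$$|\delta|>8K\lambda\rho(u,v)+4Q/R.$$

Let $\delta(u,v)$ be the result for the *standard modulus* $H\lambda\rho(u,v)$, and let $\delta(v,v)=0$. The phase is *valid* if $\delta(a,b)\ge\lambda\rho(a,b)$ or this standard measurement raises an alarm.

**Lemma A3.** *With $O(\log n)$ bits, the players can find an initial valid phase. After any alarm, they can find with $O(\log n)$ bits a valid phase with larger $\lambda$.*

*Proof.* Suppose the players know $u\ne v$ and $s>0$ such that $\frac34s\le\|d_v-d_u\|_Q\le\frac54s$ for some power of two $Q$. Write $\rho=\rho(u,v)$. Let $\lambda'$ be the largest power of two with $4K\lambda'\rho\le s$, and let $Q'=H\lambda'\rho$. Then

$$3K\lambda'\rho\le\|d_v-d_u\|_Q\le10K\lambda'\rho<Q'/2.$$

Passing from $Q$ to $Q'$ cannot decrease this norm if $Q\le Q'$, and leaves it unchanged if $Q'<Q$. After exchanging $u$ and $v$ if necessary, we thus have $[d_v-d_u]_{Q'}\ge3K\lambda'\rho$.

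By (4), in phase $(u,v,\lambda')$ the number $\delta(u,v)$ is congruent modulo $Q'$ to a number between $(2K-1)\lambda'\rho$ and $Q'/2+(K+1)\lambda'\rho$. Either $\delta(u,v)\ge\lambda'\rho$, or $|\delta(u,v)|\ge Q'/2-(K+1)\lambda'\rho$ and an alarm is raised. The phase is therefore valid, and the players find a valid phase by testing both orders of $u$ and $v$.

Initially, $d_{\mathrm{root}}-d_\bot=(\alpha_\bot+\beta_\bot)/2$ is a positive sum of two nonnegative numbers, one known to each player. They obtain $s$ by exchanging exponents and a few leading bits, and any large $Q$ will do.

After an alarm, take $s=|\delta|$. By (4), this differs from $\|d_v-d_u\|_Q$ by at most $K\lambda\rho+Q/R\le s/4$. Since $s>8K\lambda\rho$, we get $\lambda'\ge2\lambda$. □

In both cases $\lambda'\le|d_v-d_u|$, so only polynomially many values of $\lambda$ are needed. We say that a subroutine is *interrupted* if it raises an alarm or finds an answer.

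**Lemma A4.** *In a valid phase, each of the following subroutines uses $O(\log n)$ bits and succeeds unless it is interrupted.*

1. *Given $u,v,w\in V$ with greatest pairwise distance $m$, certify that $|\delta(u,v)+\delta(v,w)-\delta(u,w)|\le\lambda m/(4n)$.*
2. *Given $v\in V$, find $y\in V\setminus\{v\}$ with $\delta(v,y)\ge\lambda\rho(v,y)/2$.*

*Proof.* Let $m\ge\rho=\rho(u,v)$ be a power of two, let $Q=H\lambda m$, and let $x=f_v-f_u$. Suppose that neither the standard measurement of $(u,v)$ nor its measurement modulo $Q$ raises an alarm. We claim that

$$|[x]_Q|\le9K\lambda m\qquad\text{and}\qquad|[x]_Q-\delta(u,v)|\le18K\varepsilon\lambda m.\tag{6}$$

This is trivial for $u=v$, where no measurement is made. Otherwise, the absence of alarms gives $|[x]_Q|\le8K\lambda\rho+5\varepsilon\lambda m$ and $|\delta(u,v)|\le9K\lambda\rho$. The first inequality of (6) follows. If $\rho\le\varepsilon m$, both numbers have absolute value at most $9K\varepsilon\lambda m$, which gives the second. If $\rho>\varepsilon m$, they differ by at most $18K\lambda\rho$. This is less than half the standard modulus $Q_0$, which divides $Q$. Their distance therefore equals $\|x-\delta(u,v)\|_{Q_0}\le\varepsilon\lambda\rho$.

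For item 1, we may assume $m>0$. Measure all three pairs, both in the standard way and modulo $Q=H\lambda m$. The number $[f_v-f_u]_Q+[f_w-f_v]_Q-[f_w-f_u]_Q$ is a multiple of $Q$ with absolute value at most $27K\lambda m<Q$, so it is zero. By (6), the corresponding combination of the $\delta$'s has absolute value at most $54K\varepsilon\lambda m\le\lambda m/(4n)$.

For item 2 with $v=a$, measure $(a,b)$ and return $b$. For $v\ne a$, Alice names her action $(r;w,w')$. Unless its guard is an answer, (3) and (5) give

$$\sigma:=(f_w-f_v)+(f_{w'}-f_v)=(\alpha_v+2\lambda/\mu_v)+\beta_v\ge2\lambda\ell_v.$$

By exchanging the exponents of the two nonnegative summands, the players find a power of two $Q_1\in[2\sigma,8\sigma]$. They measure $(v,w)$ and $(v,w')$, both in the standard way and modulo $Q=\max\{Q_1,H\lambda\ell_v\}$. If there is no alarm, then

$$\sigma=\|\sigma\|_Q\le16K\lambda\ell_v+10Q/R<Q/8.$$

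So $Q\ne Q_1$, and (6) applies with $m=\ell_v$. The sum $[f_w-f_v]_Q+[f_{w'}-f_v]_Q$ is congruent to $\sigma$ and lies in $(-Q/2,Q/2)$, so it equals $\sigma$. Hence

$$\delta(v,w)+\delta(v,w')\ge\sigma-36K\varepsilon\lambda\ell_v\ge\lambda\ell_v.$$

Some $y\in\{w,w'\}$ thus has $\delta(v,y)\ge\lambda\ell_v/2\ge\lambda\rho(v,y)/2$. As $\delta(v,y)>0$, we have $y\ne v$. □

**Configurations.** A *ball* is a set $\{y\in V\mid\rho(x,y)<r\}$ with $x\in V$ and $r>0$. Any two balls are disjoint or nested. For a ball $S$ with $|S|\ge2$, the balls inside $S$ with more than $|S|/2$ elements form a chain. Alice fixes a *centre* $c$ in the smallest of them. Put

$$S[c]=\{c\},\qquad S[x]=\{y\mid\rho(x,y)<\rho(x,c)\}\quad\text{for }x\in S\setminus\{c\}.$$

Each $S[x]$ is a ball with $x\in S[x]\subseteq S$. Moreover, $|S[x]|\le|S|/2$, because $c\notin S[x]$ when $x\ne c$.

A *configuration* consists of a phase, states $x_1,\dots,x_t$, and possible measurement results $\delta_1,\dots,\delta_t$, where $1\le t\le\log_2n$. There are $n^{O(\log n)}$ configurations. Put $S_1=V$ and $S_{i+1}=S_i[x_i]$, and let $c_i$ be the centre of $S_i$. The *test* checks that:

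- the phase is valid;
- $|S_i|\ge2$ and $x_i\in S_i$ for all $i\le t$, and $S_{t+1}=\{x_t\}$;
- $\delta_i=\delta(c_i,x_i)$ for all $i$, and $\delta_i\ge\delta(c_i,x_{i-1})$ for all $i\ge2$.

This takes $O(\log^2n)$ bits. One configuration is larger than another if it has larger $\lambda$, or if it has the same phase and a larger $\delta_i$ at the first index where the two sequences differ.

*Proof of Theorem 6.* Every valid phase has a configuration that passes its test: take all $x_i$ equal to the root. With Lemma A3, this gives the start protocol. It also lets the step protocol output a larger configuration after any alarm. We may therefore describe the step assuming that no subroutine is interrupted.

Apply Lemma A4(2) to $x_t$ to obtain $y$. For $i=t,t-1,\dots$, the players maintain

$$y\notin S_{i+1}\qquad\text{and}\qquad\delta(x_i,y)\ge\frac{\lambda\rho(x_i,y)}{2|S_{i+1}|}.\tag{7}$$

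This holds for $i=t$. Write $m=\rho(x_i,y)>0$, so that $\delta(x_i,y)\ge\lambda m/|S_i|$. Since $y\notin S_i[x_i]$, we have $m\ge\rho(x_i,c_i)$. Thus $m$ is the greatest distance among $c_i,x_i,y$, and Lemma A4(1) gives

$$\delta(c_i,y)\ge\delta_i+\frac{\lambda m}{|S_i|}-\frac{\lambda m}{4n}>\delta_i.\tag{8}$$

If $y\in S_i$, keep $x_1,\dots,x_{i-1}$ and set all further states to $y$, continuing until the ball is a singleton. Record the corresponding measurements. By (8), the new configuration is larger and passes its test.

If $y\notin S_i$, then $i\ge2$. All elements of the ball $S_i$, including $x_{i-1}$, are at distance $m$ from $y$ and at smaller distances from each other. Lemma A4(1) for $c_i,x_{i-1},y$, together with (8) and $\delta_i\ge\delta(c_i,x_{i-1})$, gives

$$\delta(x_{i-1},y)\ge\frac{\lambda m}{|S_i|}-\frac{\lambda m}{2n}\ge\frac{\lambda m}{2|S_i|}.$$

This is (7) for $i-1$.

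The step ends after at most $t$ iterations and uses $O(\log^2n)$ bits. Lemma A1 now yields a circuit of size $n^{O(\log n)}$. □

### A.3 Proof of Theorem 7

We use one guard for each fact of $D$. A vertex or edge of $G_D$ belongs to $G_{D'}$ exactly when $D'$ contains at least one fact from a certain set. We may run (1) on all vertices of $G_D$ using only the edges of $G_{D'}$, because absent vertices are then isolated.

Introduce a state for each channel of each vertex, and a state for each component of each maximum in (1). Every state has the action with $r=0$ and $P=0$.

- A maximum state has an action moving to the relevant channel of a neighbour for each fact that creates the edge. This fact is the guard.
- The state for channel $i$ of $v$ has an action that collects the reward $\mathbf b_i$ and enters a chain with one link for each input coordinate $j$. Link $j$ can be passed with reward $0$, or with reward $\mathbf C_{ij}$ if the corresponding fact is present. The end of the chain moves to channel states and maximum states with the probabilities in row $i$ of $\mathbf A$ and the $\mathbf B_c$.

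These probabilities sum to at most $1$ by non-expansiveness. All rewards after $\mathbf b_i$ are nonnegative, so stopping inside a chain gains nothing. Eliminating the auxiliary states therefore gives the fixed-point equations of (1), whose least solution is $\sup_t\mathbf v^t$.

Each $F_\alpha$ is thus the conjunction of acceptance by a process of size $n^{O(1)}$ and a disjunction stating that the vertex of $\alpha$ is present. There are polynomially many candidates $\alpha$, so Theorem 6 and Proposition 4 give the claim. □

### A.4 Proof of Theorem 8

Let $w$ be a sufficiently large integer, and put

$$k=4w,\quad m=2^{6k},\quad s=k^3,\quad q=2^s,\quad M=q^2,\quad\beta=M^{-k-1}.$$

Let $\varepsilon_j=\beta M^j$ for $j\in[k]=\{1,\dots,k\}$, and let $\varepsilon_0=1-\sum_{j\in[k]}\varepsilon_j>0$.

**The dataset.** A *corner* is an element of $\{0,1\}^k$, and a *position* is a pair $(v,i)$ of a corner $v$ and an index $i\in[m]$. An *arc in direction $j$* is an ordered pair of positions whose corners differ exactly in coordinate $j$. For each arc $(u,u')$, we introduce $\log_2(2/\beta)$ constants without outgoing binary facts. Their *Goal* facts are the *inputs*. The presence or absence of these facts gives the binary digits of a number $\omega_{uu'}\in[0,1)$.

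Equation (2) expresses a maximum by listing all options under both *Left* and *Right*. It expresses a convex combination with dyadic coefficients by a tree of fair choices, as in Lemma A2. Constants without outgoing facts provide the values $0$ and $1$. We can therefore add fixed facts that enforce, for each position $u$,

$$x_u=\varepsilon_0\Big(\beta\,\frac{1+\beta}2+(1-\beta)x_u\Big)+\sum_{j\in[k]}\varepsilon_j\max_{u'}\big(\beta\omega_{uu'}+(1-\beta)x_{u'}\big),$$

where $(u,u')$ ranges over the arcs in direction $j$. We also enforce $x_{\mathit{root}}=\max_ix_{(0\dots0,i)}$. There are $k2^{13k}$ arcs, and all coefficients have $O(k^4)$ bits. The dataset $D$ of all fixed facts and all inputs thus has at most $2^{14k}$ facts.

Substitute $x_u=\frac{1+\beta}2+\beta y_u$ and $\omega_{uu'}=\frac{1+\beta}2+\beta r_{uu'}/\varepsilon_j$, and call $r_{uu'}$ the *reward* of the arc. The equations become

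$$y_u=(1-\beta)\varepsilon_0y_u+\sum_{j\in[k]}\max_{u'}\big(\beta r_{uu'}+(1-\beta)\varepsilon_jy_{u'}\big).\tag{9}$$

The fact $\mathit{Win}(\mathit{root})$ is derived exactly when some $y_{(0\dots0,i)}$ exceeds $-\frac12$. Let $F$ be this function of the inputs.

**Plans and tables.** For $p\in\mathbb Z^k$, write $\langle p\rangle_j=\sum_{\ell\le j}M^{j-\ell}p_\ell$.

A *plan* $a$ assigns to each corner $v$ a pair $(i_v,p_v)$ in $\Omega=[m]\times\{3,6,\dots,3q\}^k$. It *selects* the position $(v,i_v)$. It gives an arc in direction $j$ between the selected positions of $v$ and $v'$ the reward

$$\langle p_v\rangle_j-\langle p_{v'}\rangle_j,$$

and it sets all inputs of all other arcs to $0$.

A *table* $b$ assigns to each position $u$ a pair $(t_u,\pi_u)$ in $\Gamma=\{t\in\{-1,1\}^k\mid\sum_jt_j\le-1\}\times[4q]^k$. It gives each arc $(u,u')$ in direction $j$ the reward

$$3\big\lfloor(\langle\pi_u\rangle_j-\langle\pi_{u'}\rangle_j+t_{u,j})/3\big\rfloor.$$

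All these rewards are integers with $|r|/\varepsilon_j\le11qM^k$. The corresponding numbers $\omega$ are multiples of $\beta/2$ in $(0,1)$, so plans and tables define assignments to the inputs.

**Lemma A5.** *The function $F$ accepts every plan and rejects every table.*

*Proof.* For $\pi,\pi'\in[4q]^k$, the potential $\Phi(\pi)=\sum_\ell\pi_\ell/\varepsilon_\ell$ satisfies $0\le\beta\Phi(\pi)\le\frac18$ and

$$\big|\varepsilon_j(\Phi(\pi')-\Phi(\pi))-(\langle\pi'\rangle_j-\langle\pi\rangle_j)\big|\le8q/M\le1/(8k).\tag{10}$$

Put $\Phi_u=\Phi(\pi_u)$ for a table, and $\Phi_u=\Phi(p_v)$ for a position $u=(v,i_v)$ selected by a plan. Consider the trial values $\hat y_u=c+\beta\Phi_u$. For a choice of successors $u_1,\dots,u_k$ in (9), the right-hand side minus the left-hand side is $\beta(\Delta-c-\beta\bar\Phi)$, where

$$\Delta=\sum_{j\in[k]}\big(r_{uu_j}+\varepsilon_j(\Phi_{u_j}-\Phi_u)\big),\qquad\bar\Phi=\varepsilon_0\Phi_u+\sum_{j\in[k]}\varepsilon_j\Phi_{u_j}.$$

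The right-hand side of (9) is a monotone contraction, so subsolutions and supersolutions bound its solution.

For a plan, restrict all choices to selected positions, which can only lower the values. Then $\Delta\ge-\frac18$ by (10). So $c=-\frac14$ gives a subsolution, and $y_u\ge-\frac14$ at selected positions.

For a table, every choice has $\Delta\le\sum_jt_{u,j}+\frac18\le-\frac78$. So $c=-\frac34$ gives a supersolution, and $y_u\le-\frac58$ everywhere. □

**Views.** The *view* of a plan and a table on a set $J$ of corners assigns to each $v\in J$ the *heights* $h(v)=\pi_u-p_v$ and the *signs* $t(v)=t_u$, where $u=(v,i_v)$. An assignment of heights and signs to $J$ is *coherent* if $\sum_jt_j(v)\le-1$ for all $v\in J$ and, whenever $v,v'\in J$ first differ in coordinate $j$,

$$h_\ell(v)=h_\ell(v')\ \text{ for }\ell<j,\qquad|h_j(v)-h_j(v')|=1,\qquad h_j(v)-h_j(v')+t_j(v)\ge0.$$

In a coherent view, $h_j(v)$ depends only on the prefix $v_1\dots v_j$. We call it the height of this prefix.

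**Lemma A6.**

1. *If the view of a plan and a table on $J$ is coherent, they give the same reward to each arc between selected positions of corners in $J$.*
2. *Fix a coherent view on $J$ with heights in $[0,q]$, where $|J|\le w$. For each $J'$ with $|J'|\le w$, it extends to a coherent view on $J\cup J'$ with heights in $[-1,q]$,  in which at most $w$ prefixes have height $-1$. As $J'$ varies, each corner receives at most $2^k$ different height vectors.*

*Proof.* For item 1, the number $\langle\pi_u\rangle_j-\langle\pi_{u'}\rangle_j+t_{u,j}$ exceeds the plan's reward by $h_j(v)-h_j(v')+t_j(v)\in\{0,2\}$. The plan's reward is a multiple of $3$, so the two rewards agree.

For item 2, add the new corners $v$ one at a time. Prefixes that are already present keep their heights. If there are earlier corners, the shortest new prefix of $v$ has a sibling that is already present. Give it the height of this sibling minus $1$. Give all other new prefixes height $0$. Set $t_j(v)=1$ if some earlier corner first differs from $v$ in coordinate $j$, and $t_j(v)=-1$ otherwise. There are at most $2w-1$ earlier corners, so $\sum_jt_j(v)\le2(2w-1)-k<0$.

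Sibling prefixes still differ in height by $1$. The inequalities involving $t(v)$ hold because the relevant signs are $1$. Consider an inequality involving the sign of an earlier corner. At an old branching, it already held. At the new branching, it holds because the earlier corner is on the higher side.

We subtract $1$ only from a prefix whose sibling was absent. Such a prefix either comes from $J$ or was given height $0$. So no height is below $-1$, and each added corner creates at most one prefix of height $-1$.

Finally, consider a prefix of a fixed corner. If it or its sibling comes from $J$, its height does not depend on $J'$. Otherwise, its height is $0$ or $-1$. This gives at most $2^k$ vectors. □

We also need an elementary spread lemma. We identify a partial map with its set of entries.

**Lemma A7.** *Let $\tau$ be a random partial map from a finite set $U$ to $\Gamma$, with at most $w$ entries. Suppose that $\Pr[\sigma\subseteq\tau]\le(2ws|\Gamma|)^{-|\sigma|}$ for every partial map $\sigma$. Then all but a $2^{-s}$ fraction of the maps in $\Gamma^U$ extend some $\tau$ in the support.*

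*Proof.* Choose $b\in\Gamma^U$ and a colouring of $U$ with $s$ colours, uniformly and independently. Let $\xi=s|\Gamma|$. For each colour $i$, put

$$Z_i=\mathbb E_\tau\big[\xi^{|\tau|}\cdot\mathbf 1\{\tau\subseteq b\text{ and the domain of }\tau\text{ has colour }i\}\big].$$

Then $\mathbb EZ_i=1$. With $\tau'$ an independent copy of $\tau$,

$$\mathbb EZ_i^2\le\mathbb E\,\xi^{|\tau\cap\tau'|}\le\mathbb E_\tau\sum_{\sigma\subseteq\tau}\xi^{|\sigma|}\Pr[\sigma\subseteq\tau']\le\Big(1+\frac1{2w}\Big)^w\le2.$$

Hence $\Pr[Z_i=0]\le\frac12$. Fix a colouring for which the average over $i$ of $\Pr_b[Z_i=0]$ is at most $\frac12$. These $s$ events now depend on disjoint parts of $b$, so they are independent. By the inequality of arithmetic and geometric means, they all occur with probability at most $2^{-s}$. □

Assume for a contradiction that a monotone circuit with $S\le2^{kw-1}$ gates computes $F$. Number its gates $1,\dots,S$ topologically, with the output last. All densities refer to the uniform distribution on plans or on tables.

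**Pruning plans.** A nonempty set $X$ of plans is *$J$-spread* if $|J|\le w$, all its members agree on $J$, and

$$\Pr_{a\in X}[a_I=c]\le(2^k/|\Omega|)^{|I|}$$

for every set $I$ of corners disjoint from $J$ and every $c\in\Omega^I$.

Every set $A$ of density at least $2^{-kw}$ has a spread subset. Indeed, take a maximal $J$ for which some $c$ satisfies $\Pr_{a\in A}[a_J=c]\ge(2^k/|\Omega|)^{|J|}$. The density bound gives $|J|\le w$, and maximality shows that $\{a\in A\mid a_J=c\}$ is $J$-spread.

Let $X_0$ contain all plans. For $g=1,\dots,S$, consider the plans in $X_{g-1}$ accepted by gate $g$. Extract disjoint spread subsets, the *parts of $g$*, until the remainder has density below $2^{-kw}$. Each part keeps its set $J$. Delete the remainder from $X_{g-1}$ to obtain $X_g$. Then $X_S$ has density at least $\frac12$.

**Pruning tables.** For a nonempty set $C$ of at most $w$ positions and $j\in[k]$, a *$(C,j)$-shift* adds the same $e\in[q]$ to $\pi_{u,j}$ for all $u\in C$.

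Let $Y_0$ contain all tables. For $g=1,\dots,S$, let $B_g$ contain the tables in $Y_{g-1}$ rejected by $g$, and define the following sets.

- $B_g^0$ contains each $b\in B_g$ such that, for every set $P$ of at most $w$ positions, more than a $2^{1-s}$ fraction of the tables agreeing with $b$ on $P$ lie in $B_g$.
- For $0\le i<w$, $B_g^{i+1}$ contains each $b\in B_g^i$ that has, for every $(C,j)$, some $(C,j)$-shift in $B_g^i$.
- $Y_g=Y_{g-1}\setminus(B_g\setminus B_g^w)$.

Each $P$ removes density at most $2^{1-s}$. Now fix $(C,j)$, and let $E$ contain the members of $B_g^i$ with no $(C,j)$-shift in $B_g^i$. The translates of $E$ by $e=0,\dots,q$ are pairwise disjoint, since otherwise one member of $E$ would be a shift of another. They fit in the space obtained by enlarging at most $w$ digit ranges from $[4q]$ to $[5q]$. So $E$ has density at most $2^w/q$.

There are $2^{7k}$ positions, so the total density removed is at most

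$$S\,(2^{7k}+1)^w\,(2+wk2^w)\,2^{-s}=2^{O(k^2)-k^3}\le\tfrac12.$$

Call a gate $g$ *exposed* if it has a part $X$, with set $J$, and a table $b\in B_g^0$ such that the view of $X$ and $b$ on $J$ is coherent with heights in $[0,q]$.

**Lemma A8.** *Let $X$ be $J$-spread, and let $P$ be the positions that it selects on $J$. Let $Y$ be a set of tables that agree on $P$ and form more than a $2^{-s}$ fraction of all tables with these entries. Assume that the common view on $J$ is coherent with heights in $[0,q]$. If each $a\in X$ lies in a part of a gate $g(a)$ with $Y\subseteq B_{g(a)}^w$, then some $g(a)$ is exposed.*

*Proof.* Let $J'(a)$ be the set associated with the part of $g(a)$ that contains $a$. Extend the view to $J\cup J'(a)$ by Lemma A6(2). Define a partial table $\tau(a)$ by giving position $(v,i_v)$ the entry $(t(v),p_v+h(v))$ for each $v\in J'(a)\setminus J$. These entries belong to $\Gamma$, and their positions lie outside $P$.

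An entry of $\tau(a)$ determines $i_v$ and leaves at most $2^k$ possibilities for $p_v$. Since $X$ is $J$-spread, a uniform $a\in X$ satisfies

$$\Pr[\sigma\subseteq\tau(a)]\le(4^k/|\Omega|)^{|\sigma|}\le(2ws|\Gamma|)^{-|\sigma|}.$$

The last inequality uses $|\Omega|=64^kq^k$, $|\Gamma|\le8^kq^k$, and $2^k\ge2ws$. By Lemma A7, applied to the positions outside $P$, some $b\in Y$ extends some $\tau(a)$.

The view of $a$ and $b$ on $J'(a)$ is coherent, but up to $w$ prefixes may have height $-1$. Let $v_1\dots v_j$ be such a prefix. Let $C$ contain the selected positions of all corners in $J'(a)$ that begin with $v_1\dots v_{j-1}$. Their $j$-th heights lie in $\{-1,0\}$, so any $(C,j)$-shift moves them into $[0,q]$.

Such a shift also preserves coherence. If both corners of a pair are shifted, their height differences do not change. If only one is shifted, they first differ before coordinate $j$, so their $j$-th heights are irrelevant.

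Starting from $b\in B_{g(a)}^w$, we can perform the required shifts one after another and remain in $B_{g(a)}^0$. The resulting table and the part containing $a$ show that $g(a)$ is exposed. □

*Proof of Theorem 8.* By Lemma A5, $X_S$ is the union of the parts of the output gate, and $Y_S=B_S^w$. Both sets have density at least $\frac12$, so $X_S$ is $\emptyset$-spread. By Lemma A8, the output gate is exposed.

Let $g$ be the first exposed gate, with witnesses $X$, $J$, and $b$. Let $Y$ contain the members of $B_g$ that agree with $b$ on the positions selected on $J$. Its relative density exceeds $2^{1-s}$. All members of $X$ and $Y$ survived the pruning at each $g'<g$. Hence a member of $X$ accepted by $g'$ lies in a part of $g'$, and a member of $Y$ rejected by $g'$ lies in $B_{g'}^w$. We now consider the form of $g$.

- Suppose $g$ is a disjunction. Both arguments reject all of $Y$, and each $a\in X$ is accepted by one of them. Lemma A8 exposes an earlier gate.
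- Suppose $g$ is a conjunction. Both arguments accept all of $X$, and one of them rejects at least half of $Y$. Lemma A8, applied to this half, exposes an earlier gate.
- Suppose $g$ is a constant. Then it cannot both accept $X$ and reject $b$.
- Suppose $g$ is an input belonging to an arc. Every plan in $X$ selects both ends of this arc. A position whose corner is outside $J$ is selected by at most a $2^k/m<1$ fraction of $X$, so both corners lie in $J$. By Lemma A6(1), $b$ gives the arc the same reward as these plans, and hence the same input bits. This contradicts the fact that $g$ rejects $b$.

Every case is impossible, so each monotone circuit for $F$ has more than $2^{k^2/4-1}$ gates. Given $n$, take the largest $k=4w$ with $2^{14k}\le n$. A ground program that is correct for all deletions of *Goal* facts yields a circuit for $F$ of quadratic size, as in Proposition 4. Its size is therefore $n^{\Omega(\log n)}$. □

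### A.5 Proofs of Corollaries 9 and 10

In the datasets of Theorem 8, every constant occurs in a binary fact. Deleting *Goal* facts thus changes neither the constants nor the built-in relations. Grounding a fixed program over these constants and evaluating its built-in atoms gives a ground program of polynomial size. This contradicts Theorem 8 and proves Corollary 9.

The upper bound in Corollary 10 is Theorem 6. For the lower bound, the construction of Section A.3 turns the function $F$ of Section A.4 into acceptance by a guarded decision process of size $2^{O(k)}$, while $F$ needs $2^{\Omega(k^2)}$ gates. □
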